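# Offline Linear Interpolation Costs Less Than a Factor of Four in Perplexity When Backoff Weights Are at Most One

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case cost of compiling a linear interpolation of backoff language models into one backoff model on the union of their n-grams, which Heafield et al. (2016) showed cannot be done exactly. Suppose the components have order $n$, substring-closed n-gram sets, and backoff weights at most one, as in interpolated Kneser-Ney smoothing. We construct a model whose perplexity on every text is at most $4\cos^2\frac{\pi}{n+2}$ times that of the exact interpolation, however many components there are. This constant is optimal, and we find the optimal constant for each number $k$ of equally weighted components. The SRILM approximation and the Kullback-Leibler minimizer can both lose an unbounded factor, even with two bigram models. Finally, for arbitrary backoff weights and fixed $k$, $n$, and $m$, enlarging a union of $N$ n-grams to $O(N^{1+1/m})$ limits the loss on each query to a factor of $m-(m-1)/k$ under equal weights. This tradeoff is tight for $2\le m\le n$.

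## 1 Introduction

Linear interpolation (Jelinek and Mercer, 1980) predicts a word $x$ after a history $h$ by averaging $k$ models,

$$p_L(x\mid h)=\sum_{i=1}^k\lambda_i\,p_i(x\mid h),$$

with non-negative weights that sum to one. When the $p_i$ are backoff models, systems usually replace $p_L$ with a single backoff model $q$, built offline on the union of their n-grams. Heafield et al. (2016) proved that the corresponding step is lossless for log-linear interpolation. For linear interpolation they gave a counterexample, in which the offline model returns 0.2 instead of about 0.189.

How large can the unavoidable loss be? We measure it by the worst *perplexity ratio* over nonempty texts $w$,

$$R(q)=\sup_w\left(\frac{p_L(w)}{q(w)}\right)^{1/|w|},$$

where the probability of a text is the product of its conditional probabilities. One backoff weight has to stand in for $k$ of them, and a query may back off $n-1$ times. The loss might therefore be expected to grow without bound in $k$ or $n$.

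It stays bounded, provided that substrings of seen n-grams are seen and backoff weights are at most one. To see why, store half of the exact probability for each n-gram and set every backoff weight to $1/2$. The mass in any context is below $\frac12+\frac14+\cdots=1$, so normalizing only raises probabilities. A text then pays at most a factor of two per word and two per backoff, and it cannot back off more often than it has words. Hence $R\le4$.

Our main result is the exact constant under these assumptions. For equal weights, the best possible guarantee is the largest eigenvalue $\rho_n(1-1/k)$ of an explicit $n\times n$ matrix (Table 1). We attain it in §4 and prove a matching lower bound in §5.

| Order $n$ | 2 | 3 | 4 | 5 | $n\to\infty$ |
|---|---|---|---|---|---|
| Optimal, $k=2$ | 1.5 | 1.866 | 2.118 | 2.293 | 2.914 |
| Optimal, $k\to\infty$ | 2 | 2.618 | 3 | 3.247 | 4 |

Table 1: The best guarantee on the perplexity ratio for equally weighted components with backoff weights at most one.

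In §5 we also show that standard methods have no such guarantee, and that the assumption on backoff weights is necessary. In §6 we drop that assumption and allow additional n-grams.

## 2 Related Work

SRILM (Stolcke, 2002) keeps interpolated probabilities for the stored n-grams and solves for backoff weights that normalize the model. Allauzen and Riley (2011) and Pusateri et al. (2019) evaluate offline interpolation empirically. On natural text, the reported gap between online and offline linear interpolation is small and sometimes favors the offline model. We know of no earlier worst-case analysis. The closest result is the impossibility theorem of Heafield et al. (2016), which does not quantify the loss.

Suresh et al. (2021) fit an automaton with failure transitions, such as a backoff model, to a general source by minimizing Kullback-Leibler (KL) divergence. Theorem 3 shows that even an exact minimizer can have an unbounded perplexity ratio. Worst-case criteria appear in approximate determinization (Aminof et al., 2011) and in the work of Mohri and Yang (2017), who approximate automata by n-gram models under $\infty$-Rényi divergence for online learning. Those papers address different source and target classes.

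Our construction uses several known ideas. Normalizing an upper envelope is the principle behind the code of Shtarkov (1987). Amortizing failure transitions over a text comes from string matching (Aho and Corasick, 1975). Reweighting by a Perron eigenvector is classical (Parry, 1964). The normalization recurrence is the one used by Heafield et al. (2016), with relatives in Wu and Khudanpur (2000) and Huang et al. (2020).

## 3 Preliminaries

### 3.1 Backoff Models

All models share a finite vocabulary $V$, and $k,n\ge2$. For a string $h$, let $h_j$ be its suffix of length $j$ and let $h'$ be $h$ without its oldest word.

A model of order $n$ has a set $S$ of *seen* strings of length at most $n$. This set contains $V$ and, as in Heafield et al. (2016), is closed under taking nonempty substrings. A *context* is the empty string $\epsilon$ or a seen string of length at most $n-1$. Any history is treated as its longest suffix that is a context.

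Write $s(h)=\{x:hx\in S\}$, so that $s(h)\subseteq s(h')$. The *level* of $x$ in context $h$ is the largest $j$ with $x\in s(h_j)$.

A *backoff table* $u$ stores a positive value $u(x\mid h)$ for each $x\in s(h)$ and a positive weight $b(h)$ for each nonempty context. Its remaining values are

$$u(x\mid h)=b(h)\,u(x\mid h')\qquad(x\notin s(h)).$$

It is a *backoff model* if $Z(h)=\sum_xu(x\mid h)$ is always one. Dividing any table by $Z$ gives a model on the same set $S$, with backoff weights $b(h)Z(h')/Z(h)$. All of the normalizers follow in $O(|S|)$ operations from

$$Z(h)=\sum_{x\in s(h)}u(x\mid h)+b(h)\Big(Z(h')-\sum_{x\in s(h)}u(x\mid h')\Big).\tag{1}$$

From now on, $S$ is the union of the components' seen sets and $N=|S|$. We extend each component to $S$ by storing its existing probabilities and giving new contexts weight one.

The condition $b_i(h)\le1$ holds for every interpolated smoothing method, including interpolated modified Kneser-Ney (Chen and Goodman, 1998). In those methods $p_i(x\mid h)\ge b_i(h)p_i(x\mid h')$ for all $x$, and summing over $x$ gives the condition. It can fail for Katz (1987) smoothing.

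### 3.2 The Constant

For $0<c\le1$ and $\theta=(\theta_0,\dots,\theta_{n-1})$, define

$$F_d(\theta)=\theta_d+c\sum_{j<d}\theta_j,\qquad (A_c\theta)_j=F_{\min(j+1,\,n-1)}(\theta).$$

The non-negative matrix $A_c$ has a positive first column and a positive superdiagonal, so it is primitive. Let $\rho_n(c)$ be its Perron eigenvalue, which is continuous and nondecreasing in $c$. For bigrams, $\rho_2(c)=1+c$.

**Lemma 1.** *The positive eigenvector of $A_c$ is nondecreasing. Moreover, $\rho_n(1)=4\cos^2\frac{\pi}{n+2}$, and $\rho_n(c)\le(1+\sqrt c)^2$ with equality in the limit $n\to\infty$.*

*Proof.* Since $F_{d+1}-F_d=\theta_{d+1}-\theta_d+c\theta_d$, the matrix preserves non-negative nondecreasing vectors. Power iteration from the all-ones vector proves the first claim.

For $c=1$, set $\alpha=\pi/(n+2)$, $\rho=4\cos^2\alpha$, and $\theta_j=(2\cos\alpha)^j\sin((j+2)\alpha)$. The sine recurrence gives $\theta_{j+1}=\rho(\theta_j-\theta_{j-1})$. Summing and using $\theta_{-2}=0$ yields $\theta_0+\dots+\theta_{j+1}=\rho\theta_j$. Because $\theta_n=0$ and $\theta_0,\dots,\theta_{n-1}>0$, this is the positive eigenvector.

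For general $c$, the vector $\theta_j=z^j$ with $z=1+\sqrt c$ satisfies

$$(A_c\theta)_j\le z^{j+1}\Big(1+\frac{c}{z-1}\Big)=z^2\theta_j,$$

which proves the upper bound.

For the limit, let $\theta$ be the eigenvector, $\rho=\rho_n(c)$, and $r_j=\theta_j/\theta_{j-1}\ge1$. Row 0 gives $r_1=\rho-c$, so $\rho\ge1$ and $r_1\le4$. For $1\le j\le n-2$, subtracting row $j-1$ from row $j$ gives $r_{j+1}=\rho+1-c-\rho/r_j$. Since $r_j+\rho/r_j\ge2\sqrt\rho$,

$$r_j-r_{j+1}\ge c-(\sqrt\rho-1)^2.$$

Summing over $j$ shows that the right side is at most $4/(n-2)$. $\square$

## 4 Optimal Offline Linear Interpolation

This section assumes that all component backoff weights are at most one. Let $\beta(h)=\max_ib_i(h)$, and choose $c\in(0,1]$ such that

$$\sum_i\lambda_i\big(\beta(h)-b_i(h)\big)\le c\quad\text{for every nonempty context }h.\tag{2}$$

The choice $c=1-\min_i\lambda_i$ always works, because one term of the sum vanishes. Components with similar backoff weights permit a smaller $c$.

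### 4.1 An Upper Envelope

Let $u$ be the table on $S$ that stores the exact values $p_L(x\mid h)$ and has backoff weights $\beta$.

**Lemma 2.** *We have $u\ge p_L$. For a context $h$ of length $d$ and any $j\le d$,*

$$\sum_{x\in s(h_j)}u(x\mid h)\le1+(d-j)c.$$

*Proof.* Let $e_l(x)=u(x\mid h_l)-p_L(x\mid h_l)$. This is zero for $x\in s(h_l)$. For other $x$,

$$e_l(x)=\beta(h_l)\,e_{l-1}(x)+\sum_i\lambda_i\big(\beta(h_l)-b_i(h_l)\big)\,p_i(x\mid h_{l-1}).\tag{3}$$

By induction, $e_l\ge0$. Using $\beta\le1$ and (2), the sum of $e_l$ over any fixed set of words exceeds that of $e_{l-1}$ by at most $c$. Over $s(h_j)$ the sum is zero at $l=j$, so it is at most $(d-j)c$ at $l=d$. Adding the mass of $p_L$, which is at most one, proves the claim. $\square$

Normalizing $u$ directly loses at most a factor of $1+(n-1)c$ per query. Over a whole text we can do better.

### 4.2 Reweighting by Order

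A long match leads to a long context, where the normalizer may be large. We compensate by favoring long matches in advance. Let $\theta$ be the positive eigenvector of $A_c$. The offline model $q$ is built in three steps:

1. For each seen $hx$, store $\theta_{|h|}\,p_L(x\mid h)$.
2. Give each nonempty context the backoff weight $\beta(h)$.
3. Normalize using (1).

Given $\theta$, this takes $O(kN)$ arithmetic operations.

**Theorem 1.** *If the components have order $n$ and backoff weights at most one, and $c$ satisfies (2), then $q$ is a backoff model on $S$ with*

$$R(q)\le\rho_n(c)\le4\cos^2\frac{\pi}{n+2}.$$

*Proof.* Before normalization, a word of level $j$ in context $h$ has value $\theta_ju(x\mid h)$. Let $d=|h|$ and set $\theta_{-1}=0$. The words of level at least $j$ form the set $s(h_j)$, and $\theta$ is nondecreasing. Lemma 2 therefore gives

$$Z(h)=\sum_{j=0}^d(\theta_j-\theta_{j-1})\sum_{x\in s(h_j)}u(x\mid h)\le\sum_{j=0}^d(\theta_j-\theta_{j-1})\big(1+(d-j)c\big)=F_d(\theta).$$

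Now score a text $w$ of $T$ words, and let $j_t$ be the level of word $t$ in its context. Since prefixes of seen strings are seen, the longest seen suffix after word $t$ has length $j_t+1$. The next context thus has length $\min(j_t+1,n-1)$, and its normalizer is at most $(A_c\theta)_{j_t}=\rho_n(c)\theta_{j_t}$. The first normalizer is $\theta_0\le\rho_n(c)\theta_0$. Setting $j_0=0$ and using $u\ge p_L$,

$$\frac{q(w)}{p_L(w)}\ge\prod_{t=1}^T\frac{\theta_{j_t}}{\rho_n(c)\,\theta_{j_{t-1}}}=\frac{\theta_{j_T}}{\theta_0}\,\rho_n(c)^{-T}\ge\rho_n(c)^{-T}.$$

The second inequality of the theorem follows from Lemma 1. $\square$

The proof also covers sentences that start from a one-word context such as `<s>`, since $F_1(\theta)=\rho_n(c)\theta_0$.

## 5 Lower Bounds

The lower bound has to work against every choice of stored values. We construct $n$ random texts that draw on the same distribution of parameters at each order. A model that does better on one of them must then do worse on another.

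### 5.1 Hard Components

Fix an integer $M\ge2$, and write $[k]=\{1,\dots,k\}$. Set

$$\lambda_i=1/k,\qquad\eta=1/M,\qquad c'=(1-1/k)(1-\eta),\qquad\kappa=(1-\eta)^n.$$

A word $x$ consists of an *owner* $o(x)\in[k]$, a *pick* $\nu(x)\in[k]$, and *tags* $a_1(x),\dots,a_{n-1}(x)\in[M]$. The vocabulary contains every combination.

For a word $y$ that precedes $x$ by $l$ positions, Table 2 defines three functions of $(y,x)$.

| Case | $g_l$ | $g_l^{\rm rare}$ | $g_l^{\rm bulk}$ |
|---|---|---|---|
| $o(x)\ne\nu(y)$, $a_l(x)=a_l(y)$ | $M$ | 0 | 0 |
| $o(x)=\nu(y)$, $a_l(x)\ne a_l(y)$ | $1/(1-\eta)$ | 0 | 0 |
| $o(x)=\nu(y)$, $a_l(x)=a_l(y)$ | 0 | $kM$ | 0 |
| $o(x)\ne\nu(y)$, $a_l(x)\ne a_l(y)$ | 0 | 0 | $1/c'$ |

Table 2: The first two cases may occur inside a seen string. The last two may not.

On strings of length $t\le n$, define

$$P(w_1\cdots w_t)=|V|^{-t}\prod_{r<s}g_{s-r}(w_r,w_s).$$

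Let $S$ consist of the nonempty strings with $P>0$. It contains $V$ and is substring-closed. For a context $h$, let $y_l$ denote its $l$-th most recent word, and put

$$P(x\mid h)=\frac{P(hx)}{P(h)}=\frac1{|V|}\prod_{l\le|h|}g_l(y_l,x).$$

**Lemma 3.**

*(a) At each length, $P$ is a probability distribution. Deleting the first or last word of a string with law $P$ leaves a string with law $P$. Under $P(\cdot\mid h)$, the owner is uniform.*

*(b) Let $0\le j<d\le n-1$, and let $G$ be $g^{\rm rare}_{j+1}$ or $g^{\rm bulk}_{j+1}$. For each context $h$ of length $d$, the function $x\mapsto P(x\mid h_j)\,G(y_{j+1},x)$ is a distribution on words of level $j$. If $h$ has law $P$ and $x$ is drawn from this distribution, then $h_jx$ has law $P$.*

*Proof.* With all other coordinates fixed, $g_l(y,x)$ averages to one over $a_l(x)$, and also over $a_l(y)$. The factors of $P$ involving the last word use distinct tags of that word, so they can be averaged out one at a time. Its remaining coordinates are left jointly uniform. The same holds for the first word. This proves (a).

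The function $G$ depends on $x$ only through $(o(x),a_{j+1}(x))$, and it averages to one over this pair. The pair is uniform under $P(\cdot\mid h_j)$, so we obtain a distribution. On its support $h_jx$ is seen and $g_{j+1}(y_{j+1},x)=0$, so the level is $j$.

Likewise, $G$ depends on $y_{j+1}$ only through its pick and its tag $a_{j+1}$, and it averages to one over them. They are jointly uniform given $h_j$. Hence the law of $x$ given $h_j$ is $P(\cdot\mid h_j)$. $\square$

We call the distributions in (b) the *rare* and *bulk* distributions at level $j$.

By (a), $f_i(x\mid h)=k\,\mathbf 1[o(x)=i]\,P(x\mid h)$ is a distribution supported on $s(h)$. Define the components by $p_i(x\mid\epsilon)=(1-\eta)f_i(x\mid\epsilon)+\eta/|V|$ and, for contexts of length $d\ge1$,

$$p_i(x\mid h)=\begin{cases}p_i(x\mid h')&\text{if }\nu(y_d)=i,\\(1-\eta)f_i(x\mid h)+\eta\,p_i(x\mid h')&\text{otherwise.}\end{cases}\tag{4}$$

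These are backoff models on $S$ with backoff weights $1$ and $\eta$.

If $x\in s(h)$ has owner $i$, then $p_i(x\mid h)\ge(1-\eta)^{|h|+1}kP(x\mid h)$. This is immediate for $h=\epsilon$ and in the second case of (4). In the first case it follows by induction, because $P(x\mid h')=(1-\eta)P(x\mid h)$. Keeping only the owner's term of the interpolation gives

$$p_L(x\mid h)\ge\kappa P(x\mid h)\quad\text{if }x\in s(h),\tag{5}$$

$$p_L(x\mid h)\ge\kappa P(x\mid h')\quad\text{if }x\in s(h')\text{ and }o(x)=\nu(y_{|h|}).\tag{6}$$

### 5.2 Optimality

**Theorem 2.** *For all $k,n\ge2$ and $\varepsilon>0$, there are $k$ equally weighted components of order $n$, with backoff weights at most one, such that every backoff model $q$ on their union has*

$$R(q)\ge\rho_n(1-1/k)-\varepsilon.$$

*Proof.* Use the components of §5.1, and let $q$ be any model on $S$, with backoff weights $b$. For contexts $h$ and words $x\in s(h)$, define

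$$\zeta(h)=\prod_{l=1}^{|h|}b(h_l)^{-1},\qquad\tau(hx)=\frac{q(x\mid h)\,\zeta(h)}{P(x\mid h)}.$$

If $x$ has level $j$ in $h$, the backoff rule reads

$$q(x\mid h)=\frac{\tau(h_jx)\,P(x\mid h_j)}{\zeta(h)}.\tag{7}$$

Let $\theta_j$ be the geometric mean of $\tau$ under $P$ at length $j+1$. Let $z_d$ be the geometric mean of $\zeta$ under $P$ at length $d$.

*Normalization bounds $z_d$ from below.* Fix $h$ of length $d$ and sum (7) over $x$. Keep all words of level $d$, and at each lower level keep the support of the bulk distribution. This gives

$$\zeta(h)\ge\mathbb E_{x\sim P(\cdot\mid h)}\,\tau(hx)+c'\sum_{j<d}\mathbb E_{x\sim\text{bulk at level }j}\,\tau(h_jx).$$

Take geometric means over $h\sim P$. The geometric mean is concave and homogeneous, hence superadditive. Each inner expectation is at least the corresponding geometric mean, and $h_jx$ has law $P$ by Lemma 3. Therefore

$$z_d\ge\theta_d+c'\sum_{j<d}\theta_j.\tag{8}$$

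*Texts bound $z_d$ from above.* Fix $1\le d\le n-1$. Start a random text with $d$ words drawn from $P$. Then repeatedly let $h$ be the last $d$ words and append a word $x$ from the rare distribution at level $d-1$.

By Lemma 3, the new last $d$ words $h'x$ again have law $P$. Since $hx$ is unseen, they are exactly the next context. By (6) and (7), each step has

$$\frac{p_L(x\mid h)}{q(x\mid h)}\ge\frac{\kappa\,\zeta(h)}{\tau(h'x)}.$$

The expected logarithm of the right side is $\log(\kappa z_d/\theta_{d-1})$. The average log ratio of any text is at most $\log R(q)$, and the first $d$ words make a bounded contribution to the total. Letting the length grow yields

$$\kappa z_d\le R(q)\,\theta_{d-1}\qquad(1\le d\le n-1).\tag{9}$$

For one more text, take $d=n-1$ and draw each $x$ from $P(\cdot\mid h)$. The same argument, using (5), yields

$$\kappa z_{n-1}\le R(q)\,\theta_{n-1}.\tag{10}$$

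Together, (8)–(10) say that $\kappa A_{c'}\theta\le R(q)\,\theta$ in every coordinate. Multiplying by the positive left eigenvector of $A_{c'}$ gives $R(q)\ge\kappa\rho_n(c')$. As $M\to\infty$, we have $\kappa\to1$ and $c'\to1-1/k$. $\square$

Theorems 1 and 2 match for equal weights. Letting $k\to\infty$ shows that $4\cos^2\frac{\pi}{n+2}$ is the best constant depending only on the order, and that 4 is the best absolute constant.

### 5.3 Keeping Exact Probabilities

On two bigram models, SRILM stores the exact interpolated probability of every seen bigram. So does any minimizer of

$$\sum_h\omega(h)\,\mathrm{KL}\big(p_L(\cdot\mid h)\,\|\,q(\cdot\mid h)\big)$$

with positive weights $\omega$, which is the form of objective used by Suresh et al. (2021). To see this, fix the unigrams of $q$. In each one-word context, this fixes the distribution conditional on backing off. By the chain rule for KL divergence, the remaining probabilities are optimal only when they equal those of $p_L$.

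**Theorem 3.** *For arbitrarily large $V$, there are two equally weighted bigram models, with backoff weights at most one, such that every model $q$ on their union that agrees with $p_L$ on seen bigrams has $R(q)\ge|V|/128$.*

*Proof.* Take $k=n=2$ in §5.1, so that $|V|=4M$, and keep the notation of the previous proof. After a word $y$, the picked component gives unseen words mass at most $2\eta$, and the other gives them at most $\eta$. Thus $p_L$ gives them at most $2\eta$, and so does $q$.

Summing (7) over the bulk words gives $2\eta\,\zeta(y)\ge c'\,\mathbb E_{\rm bulk}\,\tau(x)$. Taking geometric means gives $2\eta z_1\ge c'\theta_0$. By (9), $R(q)\ge\kappa c'M/2\ge M/32$. $\square$

On the same components, Theorem 1 achieves $3/2$. A constant guarantee therefore requires changing probabilities that could have been stored exactly.

### 5.4 Backoff Weights Above One

**Theorem 4.** *For every $k\ge2$ and $\varepsilon>0$, there are $k$ equally weighted bigram models, with unrestricted backoff weights, such that every model $q$ on their union has $R(q)\ge(k+1)/2-\varepsilon$.*

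*Proof.* Words are triples $(i,t,r)\in\{0,\dots,k-1\}^3$, and components are numbered from zero. Put $t_i(r)=(r-i)\bmod k$. After a word with last coordinate $r$, let the unseen words be

$$U_r=\{(i,t,r'):t\ge t_i(r)\},\qquad|U_r|=k^2(k+1)/2.$$

Component $i$ gives $(i',t,r')$ unigram probability proportional to $\eta^t$ if $i'=i$, and to $\eta^k$ otherwise. In each one-word context, it spreads mass $\eta$ over the seen words and backs off with the rest. As $\eta\to0$, the interpolation gives each word $(i,t_i(r),r')$ probability $(1-o(1))/k^2$.

Generate a text as follows, starting from a uniform word. Given the previous word $y$, with last coordinate $r$, draw $t$ with probability proportional to $t+1$. Set $i=(r-t)\bmod k$ and draw $r'$ uniformly. Since $r$ is uniform, the word $x=(i,t,r')$ has law $\pi(x)\propto t+1$.

A uniform element of $U_r$, for uniform $r$, also has law $\pi$, because $(i,t,r')$ lies in exactly $t+1$ of these sets. Writing $q(\cdot)$ for unigram probability, Jensen's inequality gives

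$$\mathbb E\log q(U_r)\ge\log\frac{k^2(k+1)}2+\mathbb E_\pi\log q(x).$$

Each generated word is unseen in its context, so $q(x\mid y)\le q(x)/q(U_r)$. Hence $\mathbb E\log q(x\mid y)\le-\log(k^2(k+1)/2)$. Comparing with $p_L$ on long texts and taking $\eta$ small proves the claim. $\square$

## 6 Adding N-grams

We now allow arbitrary backoff weights and let $q$ store n-grams outside the union. We also use a stricter measure, the worst *query ratio*

$$D(q)=\max_{h,x}\frac{p_L(x\mid h)}{q(x\mid h)}\ \ge\ R(q).$$

### 6.1 Construction

The idea is to group contexts into at most $m$ scales by their number of seen continuations. After a rescaling, each passage between scales acts like a backoff with weight at most one.

**Theorem 5.** *For any $k$ backoff models of order $n$, any interpolation weights, and any integer $m\ge1$, there is a backoff model $q$ of order $n$ with $O(kmn\,N^{1+1/m})$ n-grams and*

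$$D(q)\le1+(m-1)\big(1-\min_i\lambda_i\big).$$

*Proof.* Assume $N\ge2$. Let $c=1-\min_i\lambda_i$ and $K=\lceil N^{1/m}\rceil$. Put $t_0=0$ and $t_l=K+\dots+K^l\le2K^l$. Let $J$ be the largest $l\le m-1$ with $t_l<|V|$. Then $|V|\le2K^{J+1}$.

Let $C_0$ contain all contexts. For $l\ge1$, let $C_l$ contain $\epsilon$ and the contexts with $|s(h)|\ge K^l$. These sets are nested, and $C_l$ has at most $N/K^l$ nonempty members.

For $l\le J$ and $r\in C_l$, let $\mu_{i,l}(r)>0$ be the mass of $p_i(\cdot\mid r)$ outside its $t_l$ most probable words. Define

$$\phi_{i,l}(\cdot\mid r)=\frac{p_i(\cdot\mid r)}{\mu_{i,l}(r)},\qquad\phi_l=\sum_i\lambda_i\phi_{i,l}.$$

In particular, $\phi_0=p_L$.

*One scale.* Let $l<J$ and $r\in C_l$, and let $r^+$ be the longest suffix of $r$ in $C_{l+1}$. If $r^+=r$, let $X$ be empty. Otherwise let $X=s(r_{|r^+|+1})$. In both cases $|X|<K^{l+1}$, and outside $X$ we have $p_i(\cdot\mid r)=B_i\,p_i(\cdot\mid r^+)$ for constants $B_i$.

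Deleting $X$ and the $t_l$ most probable words of $p_i(\cdot\mid r)$ deletes at most $t_{l+1}$ words. Therefore $\mu_{i,l}(r)\ge B_i\,\mu_{i,l+1}(r^+)$. It follows that outside $X$,

$$\phi_{i,l}(\cdot\mid r)=\gamma_i\,\phi_{i,l+1}(\cdot\mid r^+)\quad\text{for constants }\gamma_i\le1.$$

Let $Y$ consist of $X$ and the $t_{l+1}$ most probable words of each $p_i(\cdot\mid r^+)$. Then $|Y|\le3kK^{l+1}$, and each $\phi_{i,l+1}(\cdot\mid r^+)$ has mass at most one outside $Y$.

*The envelope.* Set $v_J=\phi_J$ and, for decreasing $l$,

$$v_l(x\mid r)=\begin{cases}\phi_l(x\mid r)&x\in Y,\\(\max_i\gamma_i)\,v_{l+1}(x\mid r^+)&x\notin Y.\end{cases}$$

The excess $v_l-\phi_l$ is zero on $Y$. Outside $Y$ it obeys recurrence (3), with $\gamma_i$ in place of $b_i$ and $\phi_{i,l+1}$ in place of the lower-order model. The excess is thus non-negative, and its total grows by at most $c$ per scale. So $v_0\ge p_L$, and $v_0(\cdot\mid h)$ sums to at most $1+Jc$. Normalizing $v_0$ gives $q$ with the required ratio.

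*Size.* For a nonempty context $h$, let $l\le J$ be largest with $h\in C_l$. If $l=J$, store all words after $h$, at most $2K^{l+1}$ entries.

Otherwise, $h$ and $h'$ have the same longest suffix $r$ in $C_{l+1}$. Each of $v_0(\cdot\mid h)$ and $v_0(\cdot\mid h')$ is a multiple of $v_{l+1}(\cdot\mid r)$ outside at most $6kK^{l+1}$ words. Store both exceptional sets after $h$. A single backoff weight accounts for all other words.

This uses at most $12kNK$ entries per scale. Finally, add $S$ and all suffixes of the stored strings, with their $q$ probabilities. The result is substring-closed and has at most $N+12kmnNK$ entries. Newly created contexts have no continuations and receive weight one. $\square$

### 6.2 Optimality

**Theorem 6.** *Fix $k,m\ge2$. There is a family of $k$ equally weighted components of order $m$, with backoff weights at most one and $N\to\infty$, such that backoff models $q$ of any order with $o(N^{1+1/(m-1)})$ n-grams have*

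$$D(q)\ge m-\frac{m-1}k-o(1).$$

*Proof.* Let $K\to\infty$ and $\eta=1/K$. The vocabulary has $kK$ *context words*, consisting of $K$ copies of each pick $i\in[k]$. It also has disjoint blocks $W_{j,i}$ of $K^{m-1-j}$ further words, for $0\le j<m$ and $i\in[k]$.

Let $h$ range over strings of at most $m-1$ context words. The seen strings are the nonempty $h$, together with all $hx$ such that $x\in W_{j,i}$ and $|h|\le j$. Thus $N=\Theta(K^{m-1})$, and $q$ has $o(K^m)$ n-grams.

On these $h$, define the components as in (4), including its unigram case, with $f_i(\cdot\mid h)$ uniform on $W_{|h|,i}$. All other contexts have backoff weight one.

For each of the $m-1$ positions and each pick, choose one copy independently and uniformly. The chosen words form a set $H$ of $k^{m-1}$ histories of length $m-1$. For $j<m-1$, call $x\in W_{j,i}$ *spoiled* if $q$ stores $h_{j+1}x$ for some $h\in H$.

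A given string of $j+1$ context words is a suffix of a history in $H$ with probability $K^{-j-1}$. The expected number of spoiled words in $W_{j,i}$ is therefore $o(K^{m-1-j})$. Fix $H$ so that only an $o(1)$ fraction of each block is spoiled.

Let $B(h)$ be the product of the backoff weights of $q$ over the nonempty suffixes of $h$, counting non-contexts as one. For $h\in H$ and unspoiled $x\in W_{j,i}$, substring closure gives

$$q(x\mid h)=q(x\mid h_j)\,B(h)/B(h_j).$$

Choose $h\in H$ maximizing $B$. Consider a pair $(j,i)$ for which $j=0$ or the $j$-th most recent word of $h$ does not pick $i$. Let $\hat h\in H$ share the suffix $h_j$ and pick $i$ at all older positions. By (4), $p_i(\cdot\mid\hat h)=p_i(\cdot\mid h_j)\ge(1-\eta)f_i(\cdot\mid h_j)$. For unspoiled $x\in W_{j,i}$,

$$q(x\mid h)\ge q(x\mid\hat h)\ge\frac{p_L(x\mid\hat h)}{D(q)}\ge\frac{1-\eta}{k\,|W_{j,i}|\,D(q)}.$$

There are $k+(m-1)(k-1)$ such pairs. Summing over their blocks and using $\sum_xq(x\mid h)=1$ proves the bound. $\square$

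Theorems 5 and 6 settle the tradeoff for equal weights. Fix $k$, an exponent $0<\delta\le1$, and an order $n\ge m=\lceil1/\delta\rceil$. With a budget of $CN^{1+\delta}$ n-grams, for a sufficiently large constant $C$, the best guarantee on the query ratio is exactly $m-(m-1)/k$.

Taking $m=n$ in Theorem 6 also shows that the normalized envelope of §4.1 has the optimal query guarantee on the union, for equal weights and backoff weights at most one. In that setting, the unavoidable loss on a single query grows linearly with the order, while the loss in perplexity stays below four.

## 7 Conclusion

For substring-closed models with backoff weights at most one, offline linear interpolation can be done within a factor of $4\cos^2\frac{\pi}{n+2}$ in perplexity, and no smaller factor suffices in general. The optimal method scales stored probabilities by order, takes the largest backoff weight, and applies the normalization already used for log-linear interpolation.

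These are worst-case guarantees. We ran no experiments, and the SRILM approximation may well have lower perplexity on typical text. It remains to find the exact constants for unequal weights, for text sampled from $p_L$ itself, and for perplexity when extra n-grams are allowed.
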